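# Extreme Depth-based Quantile Regions in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

He and Einmahl proved that the extreme halfspace depth region of probability $p$ can be estimated consistently for one fixed regularly varying distribution. We let the distribution and its dimension $d$ change with the sample size. Let $k$ be the number of tail observations, $\gamma$ the extreme value index, and $\delta$ the smallest limiting mass of a halfspace at unit distance from the origin. Suppose that $\gamma$ is estimated at rate $\sqrt k$. For a modified estimator, the probability of the symmetric difference, divided by $p$, is at most of order $(k\delta^{\max(1,2\gamma)})^{-1/2}$ plus an extrapolation term and a bias term, provided all three tend to zero. The first term has no logarithmic factor and involves $d$ only through $\delta$. For $\gamma\le1/2$ and $p\le 1/n$ the rate is minimax optimal in models with an exact Pareto tail. For $\gamma>1/2$ the exponent $2\gamma$ cannot be lowered.

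**Key words.** Extreme value statistics, halfspace depth, high dimension, minimax rate, multivariate quantile.

## 1. Introduction

The halfspace depth $HD(x,P)$ of a point $x\in\mathbb R^d$ is the infimum of $P(H)$ over the closed halfspaces $H$ that contain $x$. For a small $p>0$ it defines the quantile region
$$\mathcal Q=\{x:HD(x,P)\le\beta\},\qquad \beta=\sup\{\tilde\beta:P(HD(\cdot,P)\le\tilde\beta)\le p\}.$$
When $p$ is of order $1/n$, a random sample of size $n$ has hardly any points in $\mathcal Q$. He and Einmahl (2014) therefore extrapolate from the $k$ observations of largest norm. Their Theorem 1 concerns a fixed, multivariate regularly varying $P$. It states that their estimated region $\widehat{\mathcal Q}_n$ and its contour $\widehat{\mathcal C}_n$ make both of the losses
$$L_{\mathcal Q}=\frac{P(\mathcal Q\triangle\widehat{\mathcal Q}_n)}{p},\qquad L_{\mathcal C}=\sup_{x\in\widehat{\mathcal C}_n}|\log HD(x,P)-\log\beta|$$
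tend to zero in probability.

In stress testing and outlier detection the number of risk factors need not be small compared with $k$. Our aim is to find how many tail observations are needed in that situation. All quantities below, including $d$ and $P$, may depend on $n$.

Let $\Theta$ be the Euclidean unit sphere. We approximate the tail of $P$ by $c\nu$, where $c>0$ and
$$\nu\{x:\|x\|>r,\ x/\|x\|\in B\}=r^{-\alpha}\sigma(B),\qquad \alpha=1/\gamma,$$
for a probability measure $\sigma$ on $\Theta$. Put
$$\Lambda(u)=\int(u^Tw)_+^\alpha\,\sigma(dw),\qquad \delta=\min_{u\in\Theta}\Lambda(u).$$
Then $\Lambda(u)=\nu\{x:u^Tx\ge1\}$, so $\delta$ is the constant in Assumption 4 of He and Einmahl. For $X\sim P$ write $R=\|X\|$ and $W=X/R$.

**Assumption 1.** *The distribution function of $R$ is continuous and $\delta>0$. The index $\gamma$ stays in a fixed compact interval, contained either in $(0,1/2]$ or in $(1/2,\infty)$.*

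Some coordinate of $w$ has second moment at most $1/d$ under $\sigma$. Hence $\delta$ is small in high dimension:
$$\delta\le d^{-\min(1,\alpha/2)}.\tag{1}$$
Roughly, $k\delta$ is the expected number of observations in the emptiest halfspace tangent to the threshold sphere. The proof of He and Einmahl uses uniform convergence over halfspaces, and Vapnik–Chervonenkis bounds for this ask that $k\delta$ be large compared with $d$.

Provided the extrapolation and bias terms of Section 2 vanish, we obtain the following for a modified estimator.

- For $\gamma\le1/2$, the condition $k\delta\to\infty$ already gives $L_{\mathcal Q}\to0$, in any dimension. Our rate is optimal when the tail is exactly Pareto and $p\le1/n$. The result covers cases in which no estimator achieves $L_{\mathcal C}\to0$ uniformly.
- For $\gamma>1/2$, the condition $k\delta^{2\gamma}\to\infty$ makes both losses vanish. No smaller exponent suffices, even for $L_{\mathcal Q}$ alone.
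- For isotropic, balanced $\sigma$ and $\gamma<1$, the dimension contributes $(d^{\max(1,\alpha/2)}/k)^{1/2}$ to $L_{\mathcal Q}$, and this is optimal in the same sense. When $\gamma>1/2$ we also assume $d\log k=o(k)$ here.

Earlier work on extreme depth mostly keeps $d$ fixed. Einmahl et al. (2015) estimate the depth beyond the convex hull of the data, and He (2016) studies limit distributions for the region estimator. Singha et al. (2025) consider the empirical depth inside the hull, and Pere et al. (2025) treat elliptical distributions. Clémençon et al. (2026) obtain finite-sample bounds for a different notion, the polar depth.

Uniform approximation of $\Lambda$ by sampling is a classical problem in convex geometry; see Bourgain et al. (1989) and Guédon and Rudelson (2007). The exponent $2\gamma$ appears in the sampling bounds of Woodruff and Yasuda (2023). Our bound on $L_{\mathcal C}$ adapts the chaining arguments of that literature. The sharp bounds on $L_{\mathcal Q}$ need a pointwise argument. They combine Maurey's empirical method (Pisier, 1981) with the correction of residuals on fresh blocks of data, as in Gross (2011). The lower bound for $\gamma>1/2$ applies moment matching, familiar from support size estimation (Wu and Yang, 2019), to covariance spectra; compare Kong and Valiant (2017).

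Section 2 contains the estimator and the upper bounds, and Section 3 the lower bounds. All proofs are in Section 4.

## 2. Main Results

Let $X_1,\dots,X_n$ be a random sample from $P$, with ordered radii $R_{1:n}\le\dots\le R_{n:n}$. Define
$$N(x)=\max_{u\in\Theta}\frac{u^Tx}{\Lambda(u)^\gamma},\qquad V=\int N^\alpha d\sigma=\nu\{N\ge1\}.$$
The function $N$ is sublinear, and $N(x)^{-\alpha}=\min\{\Lambda(u):u^Tx=1\}$ is the depth of $x$ under $\nu$. Moreover,
$$\|x\|\le N(x)\le\delta^{-\gamma}\|x\|,\qquad 1\le V\le1/\delta.\tag{2}$$

We first quantify the approximation of $P$ by $c\nu$. Let $\mathcal G$ consist of $N$ and the functions $x\mapsto(u^Tx)_+$, $u\in\Theta$. For $\tau>0$, let $b(\tau)$ be the supremum of the absolute logarithms of
$$\frac{\mathbb P(R>s,\ g(X)>z)}{c\,\nu\{\|x\|>s,\ g(x)>z\}}\qquad\text{and}\qquad\frac{\mathbb E[g(W)^\alpha\mid R>s]}{\int g^\alpha d\sigma}\tag{3}$$
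over $g\in\mathcal G$ and $z\ge s\ge(c/\tau)^\gamma$. The choice $g=N$, $z=s$ controls the tail of $R$. If $P$ has a density between $e^{-a}$ and $e^a$ with respect to $c\nu$ outside the ball of radius $(c/\tau)^\gamma$, then $b(\tau)\le2a$. No density is needed in general.

**Proposition 1.** *Let $P$ be fixed and multivariate regularly varying with limit measure $\nu$. Suppose that $\delta>0$ and $t^\alpha\mathbb P(R>t)\to c$. Then $b(\tau)\to0$ as $\tau\downarrow0$.*

Let $W_1,\dots,W_k$ be the directions of the $k$ observations of largest norm, and let $\hat\gamma=1/\hat\alpha$ be an estimator of $\gamma$. Define
$$\widehat\Lambda(u)=\frac1k\Big(1+\sum_{i=1}^k(u^TW_i)_+^{\hat\alpha}\Big),\qquad \widehat N(x)=\max_{u\in\Theta}\frac{u^Tx}{\widehat\Lambda(u)^{\hat\gamma}},\qquad \widehat V=\frac1k\sum_{i=1}^k\widehat N(W_i)^{\hat\alpha},$$
and
$$\hat\rho=R_{n-k:n}\Big(\frac{k\widehat V}{np}\Big)^{\hat\gamma},\qquad \widehat{\mathcal Q}_n=\{\widehat N\ge\hat\rho\},\qquad\widehat{\mathcal C}_n=\{\widehat N=\hat\rho\}.$$
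The extrapolation step is that of He and Einmahl. We replace their counts by angular moments, and we add $1$ in $\widehat\Lambda$ to protect against directions that the sample has missed. The estimator does not use $\delta$. For $\hat\gamma\le1$ it can be evaluated by convex minimization, since
$$k\widehat N(x)^{-\hat\alpha}=\min\Big\{\|u\|^{\hat\alpha}+\sum_i(u^TW_i)_+^{\hat\alpha}:u^Tx=1\Big\}.$$

**Assumption 2.** *We have $k\to\infty$, $\sqrt k(\hat\gamma-\gamma)=O_{\mathbb P}(1)$, and*
$$\ell_n:=\frac{\log k+|\log np|}{\sqrt k}\to0.$$

Put
$$\varepsilon_n=\big(k\delta^{\max(1,2\gamma)}\big)^{-1/2},\qquad\tau_n=8k\max(1/n,p),\qquad\tau_n'=8\max(k/n,p/\delta).$$
Let $\varepsilon_n'=\varepsilon_n$ if $\gamma>1/2$, and $\varepsilon_n'=\varepsilon_n\min\{\sqrt d,(\log k)^{3/2}\}$ if $\gamma\le1/2$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with arbitrary dimensions $d=d_n$.*

*(a) If $\varepsilon_n+b(\tau_n)\to0$, then*
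$$\frac{P(\mathcal Q\triangle\widehat{\mathcal Q}_n)}p=O_{\mathbb P}\big(\varepsilon_n+\ell_n+b(\tau_n)\big).$$

*(b) If $\varepsilon'_n+b(\tau'_n)\to0$, then $L_{\mathcal Q}+L_{\mathcal C}=O_{\mathbb P}(\varepsilon_n'+\ell_n+b(\tau_n'))$.*

The role of $d$ becomes explicit when the tail directions are balanced and nearly isotropic.

**Assumption 3.** *There is a constant $\kappa$ such that, for all $u\in\Theta$ and $s\ge(c/\tau_n)^\gamma$,*
$$\Lambda(-u)\le\kappa\Lambda(u),\qquad\mathbb E[(u^TW)^2\mid R>s]\ge\frac1{\kappa d}.$$

Write $D=d^{\max(1,\alpha/2)}$.

**Theorem 2.** *Let Assumptions 1–3 hold, with the interval for $\gamma$ contained in $(0,1)$. Suppose that $D/k+b(\tau_n)\to0$. If $\gamma>1/2$, suppose also that $d\log k=o(k)$. Then*
$$L_{\mathcal Q}=O_{\mathbb P}\big(\sqrt{D/k}+\ell_n+b(\tau_n)\big).$$

**Remark 1.** Under the hypotheses of Theorem 1 of He and Einmahl, $d$ and $\delta$ are fixed, $\ell_n\to0$ and $\tau_n'\to0$. Proposition 1 and Theorem 1(b) then give both of their conclusions for our estimator, over their whole range of $p$ and with a rate.

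**Remark 2.** Given $R_{n-k:n}=s\ge(c/\tau)^\gamma$, the survival function of the log-excesses lies within a factor $e^{2b(\tau)}$ of $y\mapsto e^{-\alpha y}$. So the Hill estimator is $\sqrt k$-consistent when $\sqrt k\,b(8k/n)=O(1)$. Since the theorems hold along arbitrary sequences of distributions, they hold uniformly over classes that satisfy their hypotheses uniformly.

## 3. Optimality

In this section $\gamma=1/\alpha$ is fixed, $k\to\infty$, $k\le n/8$ and $p\le1/n$. Define $P_{\sigma,a}$ as follows. With probability $1-8k/n$, $X$ is uniform on the unit ball. Otherwise $X=RW$, where $W\sim\sigma$ is independent of $R$ and $\mathbb P(R>r)=r^{-a}$ for $r\ge1$. These distributions have $c=\tau_n=8k/n$ and $b(\tau_n)=0$.

Let $\mathcal I_n$ be the class of all $P_{\sigma,a}$ on $\mathbb R^d$ such that
$$\int ww^Td\sigma=I/d,\qquad\Lambda(-u)\le3\Lambda(u)\ \text{ for all }u,\qquad\alpha\le a\le\alpha+k^{-1/2}.$$
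The infima below run over all measurable estimators. A contour estimator is required to meet every ray from the origin.

**Theorem 3.** *There is a constant $C$, depending only on $\gamma$, such that (a) and (b) hold for large $n$.*

*(a)* $\displaystyle\inf_{\widehat{\mathcal Q}_n}\sup_{P\in\mathcal I_n}\mathbb P\Big(L_{\mathcal Q}\ge C^{-1}\min\{1,\sqrt{D/k}+\ell_n\}\Big)\ge C^{-1}.$

*(b)* $\displaystyle\inf_{\widehat{\mathcal C}_n}\sup_{P\in\mathcal I_n}\mathbb P\Big(L_{\mathcal C}\ge C^{-1}\min\{1,\sqrt{(D\log d)/k}\}\Big)\ge C^{-1}.$

*(c) Let $\gamma>1/2$ and $0<\eta<1$. There are an integer $d_0$ and a constant $C'$ with the following property. If $d$ is a multiple of $d_0$ and $k\le d^{1-\eta}$, then for large $n$*
$$\inf_{\widehat{\mathcal Q}_n}\sup\,\mathbb P(L_{\mathcal Q}\ge1/C')\ge1/4,$$
*where the supremum is over all $P_{\sigma,\alpha}$ on $\mathbb R^d$ with $\delta\ge d^{-\alpha/2}/C'$.*

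**Remark 3.** Under the growth conditions of Theorem 2, the minimax rate of $L_{\mathcal Q}$ over $\mathcal I_n$ is therefore $\sqrt{D/k}+\ell_n$. For $\gamma\le1/2$ and $d\le k$, every member of $\mathcal I_n$ has $\delta\ge1/(CD)$, so the rate in Theorem 1(a) is optimal as well.

In particular, take $\gamma\le1/2$ and $p=1/n$. Uniform consistency in $L_{\mathcal Q}$ over $\mathcal I_n$ is possible if and only if $k/d^{\alpha/2}\to\infty$. Uniform consistency in $L_{\mathcal C}$ requires $d^{\alpha/2}\log d=o(k)$. The two conclusions of He and Einmahl thus separate in high dimension.

**Remark 4.** Part (c), with $k=\lfloor d^{1-\eta}\rfloor$ and $\eta$ small, shows that $k\delta^a\to\infty$ is insufficient for every $a<2\gamma$. We do not claim that $\varepsilon_n$ is the exact rate of $L_{\mathcal Q}$ when $\gamma>1/2$. For $\gamma\le1/2$, a logarithmic gap remains between our bounds on $L_{\mathcal C}$.

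## 4. Proofs

Constants $C$ may change from line to line. They depend only on the interval for $\gamma$ and, where relevant, on $\kappa$ or $\eta$. We write $y=e^{\pm b}z$ for $e^{-b}z\le y\le e^bz$, and $\|\cdot\|_r$ for the norm of $L^r(\mathbb P)$.

We use Rosenthal's inequality in the following form (Pinelis, 1994). For i.i.d. Euclidean vectors $\xi_i$ and $r\ge2$,
$$\mathbb E\Big\|\frac1m\sum_{i=1}^m(\xi_i-\mathbb E\xi_i)\Big\|^r\le C_r\Big\{\big(\mathbb E\|\xi_1\|^2/m\big)^{r/2}+m^{1-r}\mathbb E\|\xi_1\|^r\Big\},\tag{4}$$
where $C_r$ is locally bounded in $r$ and does not depend on the dimension.

*Proof of Proposition 1.* Take sequences $z_j\ge s_j\to\infty$ and $g_j\in\mathcal G$. By (2), the first ratio in (3) is unchanged when $s_j$ is replaced by $\max(s_j,\delta^\gamma z_j)$. Passing to a subsequence, we may thus assume that $z_j/s_j\to y\in[1,\infty)$ and that $g_j\to g\in\mathcal G$ uniformly on $\Theta$.

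Given $R>s_j$, the pair $(R/s_j,W)$ converges weakly to $(R_\infty,W_\infty)$, where $R_\infty$ is Pareto and independent of $W_\infty\sim\sigma$. The variable $R_\infty g(W_\infty)$ has no atom at $y$, and it exceeds $y$ with probability at least $\delta y^{-\alpha}$. Also $\int g^\alpha d\sigma\ge\delta$. Hence both ratios tend to $1$. □

We next locate the true region. Put
$$\rho=(cV/p)^\gamma,\qquad M(x)=(N(x)/\rho)^{-\alpha}.$$

**Lemma 1.** *Suppose that $b=b(\tau)\le1/10$ and $\delta V\tau\ge8p$. Let $t=(c/\tau)^\gamma$.*

*(a) If $M(x)\le4$, then $\|x\|>t$ and $HD(x,P)=e^{\pm b}M(x)p/V$. Otherwise $HD(x,P)\ge4e^{-b}p/V$.*

*(b) We have $P(M\le y)=e^{\pm b}py$ for $0<y\le4$, and $P(\|x\|>t,\ M\le y)\le e^bpy$ for all $y>0$.*

*(c) We have $\beta=e^{\pm2b}p/V$ and $\{M\le e^{-3b}\}\subset\mathcal Q\subset\{M\le e^{3b}\}$.*

*Proof.* By (3), the halfspace $\{y:u^Ty\ge u^Tx\}$ has probability at least $e^{-b}c\Lambda(u)\max(u^Tx,t)^{-\alpha}$. Therefore
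$$HD(x,P)\ge e^{-b}\min\{cN(x)^{-\alpha},\delta\tau\}\ge e^{-b}\min\{M(x),8\}\,p/V.$$
If $M(x)\le4$, then $N(x)>t\delta^{-\gamma}$. The direction $u$ that attains $N(x)$ then satisfies $u^Tx=N(x)\Lambda(u)^\gamma>t$. Applying (3) with $z\uparrow u^Tx$ gives the upper bound in (a).

Part (b) follows from (3) with $g=N$ and $s=t$, because $\nu\{N>z\}=Vz^{-\alpha}$. For levels $z\le t$ use $\mathbb P(R>t)\le e^bcVz^{-\alpha}$ instead.

By (a) and (b), $P(HD\le yp/V)=e^{\pm2b}py$ for $0<y\le2$. This gives the claim about $\beta$, and the inclusions follow from (a). □

In the next two propositions $W_1,\dots,W_k$ are i.i.d. with law $\sigma$, and $k\ge4$. We write $\widetilde\Lambda,\widetilde N,\widetilde V$ for the estimators computed with the true $\gamma$.

**Proposition 2.** *Suppose that one of the following holds.*

*(i) $\alpha\ge2$ and $k\delta\ge1$. In this case put $\Delta=1/\delta$ and $r=2\alpha$.*

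*(ii) $1<\alpha<2$, $\Lambda(-u)\le\kappa\Lambda(u)$ for all $u$, $\Sigma:=\int ww^Td\sigma\succeq I/(\kappa d)$, and $k/(d\log k)$ exceeds a sufficiently large constant. In this case put $\Delta=d$ and $r=\alpha/(\alpha-1)$.*

*Then, for every $x\ne0$,*
$$\big\|\widetilde N(x)/N(x)-1\big\|_r\le C\sqrt{\Delta/k}.$$
*The same bound holds conditionally on $W_1$.*

*Proof.* In both cases $1/\delta\le C\Delta$. In case (ii) this follows from $\Lambda(u)+\Lambda(-u)\ge u^T\Sigma u$ on $\Theta$. Let $q=\alpha/(\alpha-1)$. For $B\subset\{1,\dots,k\}$ define $N_B$ like $\widetilde N$, with the sum in $\widetilde\Lambda$ restricted to $i\in B$ and the factor $1/k$ unchanged. Then $N_B$ is sublinear and nonnegative, it decreases as $B$ grows, and $N_B(x)\le k^\gamma\|x\|$.

*Step 1: a random representation of $x$.* Let $N(x)=1$, and let $u\in\Theta$ attain the maximum, chosen measurably in $x$. The function $v\mapsto\Lambda(v)^\gamma-v^Tx$ is nonnegative, and it vanishes and is differentiable at $u$. Setting its gradient to zero gives
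$$x=\int g(w)w\,\sigma(dw),\qquad g(w)=\big((u^Tw)_+^\alpha/\Lambda(u)\big)^{1/q}.$$
Here $\int g^qd\sigma=1$ and $0\le g^q\le1/\delta$. For a block $B$ of size $m\ge\Delta/4$ put
$$x_B=\frac1m\sum_{i\in B}g(W_i)W_i,\qquad G_B=\frac1m\sum_{i\in B}g(W_i)^q.$$
Hölder's inequality and (4) give
$$N_B(x_B)\le(k/m)^\gamma G_B^{1/q},\qquad\|G_B-1\|_r\le C\sqrt{\Delta/m}.\tag{5}$$
We claim that, for a constant $C_0\ge1$,
$$\|N(x-x_B)\|_r\le C_0\sqrt{\Delta/m}.\tag{6}$$

In case (i) we have $q\le2$, so $\int g^jd\sigma\le\delta^{1-j/q}$ for $j\ge2$. Then (4) yields
$$\big(\mathbb E\|x-x_B\|^r\big)^{1/r}\le C\delta^\gamma(m\delta)^{-1/2},\tag{7}$$
and (6) follows from (2).

In case (ii) we have $r=q>2$. The identity $v^Ty=\int(v^Tw)(w^T\Sigma^{-1}y)\,\sigma(dw)$, Hölder's inequality and the balance condition give
$$N(y)^q\le C\int|w^T\Sigma^{-1}y|^q\,\sigma(dw).$$
The symmetric kernel $K(w,w')=w^T\Sigma^{-1}w'$ satisfies $|K|\le\kappa d$ and $\int K(w,w')^2\sigma(dw')=K(w,w)\le\kappa d$. By (4) and Jensen's inequality, for each $w$,
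$$\mathbb E|w^T\Sigma^{-1}(x-x_B)|^q\le C\Big(\frac{d^{q/2-1}}{m^{q/2}}+\frac{d^{q-2}}{m^{q-1}}\Big)\int g(w')^qK(w,w')^2\sigma(dw').$$
Integrating over $w$ gives the bound $C\{(d/m)^{q/2}+(d/m)^{q-1}\}$. This proves (6).

We extend $x\mapsto x_B$ to all $x$ by positive homogeneity.

*Step 2: a bound up to a constant factor.* We show that
$$\|N_B(x)\|_r\le CN(x)\qquad\text{whenever }|B|\ge k/4.\tag{8}$$
Let $N(x)=1$. In case (i), use $N_B(x)\le N_B(x_B)+k^\gamma\|x-x_B\|$. By (5) and (7), its $L^r$ norm is at most $C+C(k\delta)^{\gamma-1/2}\le C$.

In case (ii), let $J=\lceil\log k\rceil$. The condition on $k$ allows us to choose disjoint blocks $B_1,\dots,B_J\subset B$ with $|B_j|\ge\max(2^{-j}k/8,\,16C_0^2d)$. Put $y_0=x$ and $y_j=y_{j-1}-(y_{j-1})_{B_j}$. Conditioning on the earlier blocks and using (6), we get $\|N(y_j)\|_r\le4^{-j}$. By sublinearity and (2),
$$N_B(x)\le\sum_{j=1}^JN_{B_j}\big((y_{j-1})_{B_j}\big)+k^\gamma N(y_J).$$
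By (5), the $L^r$ norm of the right side is at most $C\sum_j2^j4^{-j}+k4^{-J}\le C$.

*Step 3: the sharp bound.* Let $N(x)=1$. Take disjoint $B',B''\subset\{2,\dots,k\}$, each of size $\lfloor(k-1)/2\rfloor$, and let $B=B'\cup B''$. Since $x=x_B+\frac12(x-x_{B'})+\frac12(x-x_{B''})$,
$$\widetilde N(x)\le\Big(\frac k{k-2}\Big)^\gamma G_B^{1/q}+\tfrac12N_{B''}(x-x_{B'})+\tfrac12N_{B'}(x-x_{B''}).$$
The vector $x-x_{B'}$ is independent of $N_{B''}$. So (8) and (6) bound the $L^r$ norm of the second term by $C\sqrt{\Delta/k}$. The same holds for the third term.

For the other direction, use the vector $u$ of Step 1 and the convexity of $y\mapsto y^{-\gamma}$:
$$\widetilde N(x)\ge\Big(\frac{\widetilde\Lambda(u)}{\Lambda(u)}\Big)^{-\gamma}\ge\Big(G_B+\frac3{k\delta}\Big)^{-\gamma}\ge1-\gamma\Big(G_B-1+\frac3{k\delta}\Big).$$
Now apply (5). Neither bound involves $W_1$. □

**Proposition 3.** *If $\varepsilon_n'\to0$, then $\mathbb E\sup_{u\in\Theta}|\widetilde\Lambda(u)/\Lambda(u)-1|\le C\varepsilon_n'$ for large $n$.*

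*Proof.* We use symmetrization, the contraction inequality, Dudley's entropy bound and the dual Sudakov inequality; see Ledoux and Talagrand (1991). The last says that, for a seminorm $|\cdot|$ and a standard normal vector $G$, the Euclidean unit ball can be covered by $\exp\{C(\mathbb E|G|)^2/t^2\}$ sets of $|\cdot|$-diameter $t$.

Let $A=\delta^{-\gamma}$. The set $T=\{u\in\mathbb R^d:\Lambda(u)=1\}$ lies in the ball of radius $A$. As $1/(k\delta)\le\varepsilon_n^2$, it suffices to bound the mean of the bounded variable
$$Z=\sup_{u\in T}\Big|\frac1k\sum_i(u^TW_i)_+^\alpha-1\Big|.$$
By (1), $d\le A^2$ if $\alpha\le2$, and $d\le1/\delta\le k$ if $\alpha\ge2$.

*Case $\alpha\le1$.* Write $y_+^\alpha=\min(y_+,1)^\alpha+(\max(y,1)^\alpha-1)$. The first summand gives a mixture of indicators of halfspaces. It contributes at most $C\sqrt{d/k}$ by the Vapnik–Chervonenkis bound (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The second is $1$-Lipschitz and vanishes at zero, so it contributes at most $CA/\sqrt k$ by contraction. Both are at most $C\varepsilon_n$.

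In the remaining cases, let $|y|_s=(k^{-1}\sum_i|y_i|^s)^{1/s}$. For $u,v\in T$ put $y_i=u^TW_i$ and $z_i=v^TW_i$. Note that $|y_+|_\alpha^\alpha\le1+Z$, and likewise for $z$.

*Case $1<\alpha<2$.* Let $1/s=1/\alpha-1/2$ and $\theta=2\alpha/(2+\alpha)<1$, so that $1/s=(1-\theta)/\alpha+\theta/(2s)$. Two applications of Hölder's inequality give
$$|y_+^\alpha-z_+^\alpha|_2\le\alpha|y_++z_+|_\alpha^{\alpha-1}|y_+-z_+|_s\le C(1+Z)\min\{|y-z|_{2s},|y-z|_{2s}^\theta\}.$$
By the dual Sudakov inequality, the entropy of $T$ at scale $t$ for $|y-z|_{2s}$ is at most $CA^2/t^2$. For $t\le1$, refining the cover at scale $1$ by a volume argument gives the bound $CA^2+Cd\log(3/t)$. Dudley's bound now yields
$$\mathbb EZ\le\frac{CA}{\sqrt k}(1+\mathbb EZ)\Big(\int_0^1\sqrt{\log(3/t)}\,dt+\int_1^\infty t^{\theta-2}dt\Big)\le C\varepsilon_n'(1+\mathbb EZ).$$

*Case $\alpha\ge2$.* Now
$$|y_+^\alpha-z_+^\alpha|_2\le CA^{\alpha/2-1}(1+Z)^{1/2}|y-z|_\infty.$$
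The entropy for $|y-z|_\infty$ at scale $t\le2A$ is at most $C\min\{A^2t^{-2}\log k,\ d\log(3A/t)\}$. The second bound alone gives an entropy integral of at most $CA\sqrt d$. Splitting the integral at $A/\sqrt d$ gives $CA(\log k)^{3/2}$. Hence again $\mathbb EZ\le C\varepsilon_n'(1+\mathbb EZ)$.

Since $\varepsilon_n'\to0$, the term with $\mathbb EZ$ on the right can be absorbed in both cases. □

*Proof of Theorems 1 and 2.* Under Assumption 3, Jensen's inequality and (3) give $\delta\ge1/(CD)$. So for $\gamma\le1/2$, Theorem 2 follows from Theorem 1(a). For $\gamma>1/2$, Theorem 1(a) follows from Theorem 1(b), since eventually $\tau'_n\le\tau_n$.

In each of the three remaining statements, let $\varepsilon$ be the first term of the asserted rate and $b=b(\tau)$ its last term. Put $\varphi=\varepsilon+\ell_n+b$ and $t=(c/\tau)^\gamma$. In each case $(k\delta)^{-1/2}\le C\varepsilon$ and $\tau\ge8k/n$, and Lemma 1 applies for large $n$.

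*Step 1: the threshold.* The survival function of $R$, evaluated at $R_{n-k:n}$, is a uniform order statistic and equals $(k/n)(1+O_{\mathbb P}(k^{-1/2}))$. Hence $R_{n-k:n}\ge t$ with probability tending to one, and
$$R_{n-k:n}=(cn/k)^\gamma(1+O_{\mathbb P}(\varphi)).\tag{9}$$
Given $R_{n-k:n}=s\ge t$, the $W_i$, taken in sample order, are i.i.d. from the law of $W$ given $R>s$. By (3), the functions $\Lambda$ and $N^\alpha$ of that law lie within a factor $e^b$ of those of $\sigma$. So Propositions 2 and 3 apply conditionally, uniformly in $s\ge t$.

Put $Y(x)=(\widetilde N(x)/N(x))^\alpha$. In the setting of Theorem 1(b), Proposition 3 gives
$$\sup_{x\ne0}|Y(x)-1|=O_{\mathbb P}(\varphi).\tag{10}$$
In the other two settings $\alpha>1$, and $|y^\alpha-1|\le C(|y-1|+|y-1|^\alpha)$ for $y\ge0$. Proposition 2 then gives, conditionally on the threshold,
$$\sup_{x\ne0}\|Y(x)-1\|_{r'}\le C\varphi,\qquad r'=r/\alpha>1.\tag{11}$$
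The exponent $r'$ is bounded away from $1$, and (11) also holds given $W_1$.

*Step 2: calibration.* Conditionally on the threshold, $k^{-1}\sum_iN(W_i)^\alpha$ has mean $e^{\pm b}V$ and variance at most $CV/(k\delta)\le CV^2\varepsilon^2$. Its distance from $\widetilde V$ is at most $k^{-1}\sum_iN(W_i)^\alpha|Y(W_i)-1|$. This is $O_{\mathbb P}(V\varphi)$, either by (10) or by (11) applied given $W_i$. Thus
$$\widetilde V/V=1+O_{\mathbb P}(\varphi).\tag{12}$$

*Step 3: the estimated index.* For $0<y\le1$ and $k\ge3$,
$$\Big|\frac{\partial}{\partial a}\log(k^{-1}+y^a)\Big|=\frac{y^a\log(1/y)}{k^{-1}+y^a}\le\frac{\log k}a,$$
as is seen by treating $y^a\ge1/k$ and $y^a<1/k$ separately. The quantity $\widehat\Lambda(u)$ is an average of terms $k^{-1}+y^{\hat\alpha}$ with $0\le y\le 1$. Also $1/k\le\widetilde\Lambda\le2$ and $2^{-\gamma}\le\widetilde N\le k^\gamma$ on $\Theta$. It follows that
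$$\sup_{x\ne0}|\log(\widehat N(x)/\widetilde N(x))|+|\log(\widehat V/\widetilde V)|=O_{\mathbb P}(k^{-1/2}\log k).$$
With (9), (12) and $1\le V\le k$, this gives $\log(\hat\rho/\rho)=O_{\mathbb P}(\varphi)$. Put $\widehat M=(\widehat N/\hat\rho)^{-\alpha}$, so that $\widehat{\mathcal Q}_n=\{\widehat M\le1\}$ and $\widehat{\mathcal C}_n=\{\widehat M=1\}$. We have shown that
$$\sup_{x\ne0}\Big|\log\frac{\widehat M(x)Y(x)}{M(x)}\Big|=O_{\mathbb P}(\varphi).\tag{13}$$
Theorem 1(b) follows from (10), (13) and Lemma 1.

*Step 4: integrating the pointwise bound.* It remains to bound $L_{\mathcal Q}$ using (11), with $\tau=\tau_n$. Lemma 1(b) gives
$$P(\|x\|>t,\ |M-1|\le y)\le Cpy\qquad\text{for all }y\ge\varphi.\tag{14}$$
Fix a constant $C_1\ge3$ and let $a=C_1\varphi$, with $n$ so large that $a\le\log2$. Consider the event that $R_{n-k:n}\ge t$ and that the left side of (13) is at most $a$. For large $n$, its probability is as close to one as we wish if $C_1$ is large.

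The set $\{|\log M|\le2a\}$ has probability at most $Cpa$. Let $x\in\mathcal Q\triangle\widehat{\mathcal Q}_n$ lie outside this set. There are two possibilities.

- If $M(x)<e^{-2a}$, then $x\in\mathcal Q$ and $\|x\|>t$. So $x\notin\widehat{\mathcal Q}_n$, and $Y(x)<e^aM(x)\le M(x)^{1/2}$.
- If $M(x)>e^{2a}$, then $x\notin\mathcal Q$. So $x\in\widehat{\mathcal Q}_n$, and $Y(x)\ge e^{-a}M(x)$. This implies $k\|x\|^\alpha\ge\widetilde N(x)^\alpha\ge e^{-a}cV/p$, and hence $\|x\|>t$, because $\tau\ge8kp$.

In both cases $\|x\|>t$ and $|Y(x)-1|\ge|M(x)-1|/3$. By Fubini's theorem, Markov's inequality, (11) and (14), the set of all $x$ with these two properties has conditional expected $P$-measure at most
$$\int_{\|x\|>t}\min\Big\{1,\Big(\frac{C\varphi}{|M(x)-1|}\Big)^{r'}\Big\}P(dx)\le C\sum_{j\ge0}2^{-jr'}\,p\,2^j\varphi\le Cp\varphi.$$
Hence $L_{\mathcal Q}=O_{\mathbb P}(\varphi)$. □

For Theorem 3(c) we need two covariance spectra of different rank that are hard to distinguish. Fix an integer $L\ge2$. Let $\lambda_i=(i-1)/L$ for $i=1,\dots,L$. Adding a small constant of suitable sign to $\prod_i(x-\lambda_i)$ gives a polynomial with roots $\lambda'_1,\dots,\lambda'_L\in(0,1)$. By Newton's identities, $\lambda$ and $\lambda'$ have the same power sums of orders $1,\dots,L-1$.

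Let the spectrum $\mathcal S_1$ consist of $m$ ones and $m$ copies of $\lambda$. Let $\mathcal S_2$ consist of $m$ ones and $m$ copies of $\lambda'$. Their ranks are $d_1=mL$ and $d_2=m(L+1)$.

**Lemma 2.** *Let $m\to\infty$ and $j=o(m)$. The Gram matrices of $j$ independent centered normal vectors with covariance spectrum $\mathcal S_1$, respectively $\mathcal S_2$, are within total variation distance $C_Lm(j/m)^{L/2}$.*

*Proof.* For a spectrum $(s_i)$, the Gram matrix has the law of $\sum_is_iz_iz_i^T$, where the $z_i$ are independent standard normal vectors in $\mathbb R^j$. Replace the copies of $\lambda$ by $\lambda'$ one at a time. Adding an independent matrix does not increase total variation. So it suffices to obtain the bound $C_L(j/m)^{L/2}$ for the spectra $(\lambda,1,\dots,1)$ and $(\lambda',1,\dots,1)$ in dimension $L+m$.

Let $A=\operatorname{diag}(1-\lambda,0)$ and $A'=\operatorname{diag}(1-\lambda',0)$. Let $O$ be Haar distributed on the orthogonal group, and let $0<\zeta<1$. Denote by $F_A$ the density of the mixture over $O$ of $\mathcal N(0,I-\zeta OAO^T)^{\otimes j}$ with respect to $\mathcal N(0,I)^{\otimes j}$. A Gaussian integral gives, for $B,B'\in\{A,A'\}$,
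$$\langle F_B,F_{B'}\rangle_{L^2}=\mathbb E\det(I-\zeta^2BOB'O^T)^{-j/2}=\sum_{i\ge0}c_i(B,B')\zeta^{2i}.$$
In each argument, $c_i$ is a polynomial of degree $i$ that is invariant under orthogonal conjugation. It therefore depends only on the traces of the first $i$ powers of that argument. So the terms with $i<L$ cancel in $\|F_A-F_{A'}\|_{L^2}^2$.

The matrix $BOB'O^T$ has at most $L$ nonzero eigenvalues. They lie in $[0,\mu]$, where $\mu$ is the squared operator norm of the upper left $L\times L$ block of $O$. Thus the determinant series has nonnegative coefficients, dominated by those of $(1-\zeta^2\mu)^{-jL/2}$. Taylor's formula gives
$$\|F_A-F_{A'}\|_{L^2}^2\le C_Lj^L\,\mathbb E\big[\mu^L(1-\mu)^{-2jL}\big].\tag{15}$$

Represent the span of the first $L$ columns of $O$ by a standard normal matrix with an upper block $G_1$ of size $L\times L$ and a lower block $G_2$ of size $m\times L$. Then
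$$\frac\mu{1-\mu}\le\operatorname{tr}\big(G_1(G_2^TG_2)^{-1}G_1^T\big)=T_1+\dots+T_L.$$
Each diagonal entry $T_l$ has Hotelling's law, that of a ratio $\chi^2_L/\chi^2_{m-L+1}$ of independent variables. Hence $\mathbb E\mu^{2L}\le C_Lm^{-2L}$.

The variable $(1+T_1)^{-1}$ is $\mathrm{Beta}((m-L+1)/2,L/2)$, so $\mathbb E(1+T_1)^a\le C_L$ for $0\le a\le m/4$ and large $m$. Since $(1-\mu)^{-1}\le\prod_l(1+T_l)$, Hölder's inequality gives $\mathbb E(1-\mu)^{-4jL}\le C_L$. By the Cauchy–Schwarz inequality, (15) is at most $C_L(j/m)^L$, uniformly in $\zeta$.

The law of the Gram matrix is unaffected by $O$. Let $\zeta\uparrow1$ and use the lower semicontinuity of total variation under weak convergence. □

*Proof of Theorem 3.* All distributions used below satisfy $\delta V\ge1/C$. So Lemma 1 applies for large $n$, with $b=0$ and $t=1$, and $\mathcal Q=\{M\le1\}$.

Put $f=N^\alpha/V$ on $\Theta$. To any estimator associate
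$$\hat f(w)=\frac cp\int_1^\infty\mathbb 1\{rw\in\widehat{\mathcal Q}_n\}\,\alpha r^{-\alpha-1}dr.$$
The same formula applied to $\mathcal Q$ gives $f$. Hence, under $P_{\sigma,\alpha}$,
$$L_{\mathcal Q}\ge\int|\hat f-f|\,d\sigma.\tag{16}$$
We also use that two laws with Kullback–Leibler divergence at most $K$ have overlap $\int\min(dP,dP')\ge e^{-K}/2$ (Tsybakov, 2009, Lemma 2.6).

*A family of spectral measures.* Let $a_1,\dots,a_J$ be the union of $\lceil D/d\rceil$ independent, uniformly random orthonormal bases, so that $D\le J\le2D$. Vectors from different bases satisfy $\mathbb E|a_i^Ta_j|^\alpha\le Cd^{-\alpha/2}$. We can therefore fix the bases so that the points $\pm a_j$ are distinct and
$$\sum_i|a_i^Ta_j|^\alpha\le C$$
for at least half of the indices $j$. Call these indices good.

For $\epsilon\le1/2$ and $\omega\in[-1,1]^J$, let $\sigma_\omega$ give mass $(1\pm\epsilon\omega_j)/(2J)$ to $\pm a_j$. Then $P_{\sigma_\omega,\alpha}\in\mathcal I_n$ and $\delta\ge1/(4D)$. Write $h=N^{-\alpha}$. From $h(w)=\min\{\Lambda(u):u^Tw=1\}$ we obtain
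$$h(\pm a_j)=\frac{1\pm\epsilon\omega_j}{2J}+\text{a nonnegative term not depending on }\omega_j.$$
For good $j$ we also have $h(\pm a_j)\le\Lambda(\pm a_j)\le C/J$. Thus $V\asymp J$, and $f(\pm a_j)\asymp1$ for good $j$. Moreover, for good $j$,
$$\text{raising }\omega_j\text{ by at least }1\text{ raises }\log\frac{h(a_j)}{h(-a_j)}=\log\frac{f(-a_j)}{f(a_j)}\text{ by at least }\epsilon/C.\tag{17}$$

*Part (a).* Take $\epsilon=\frac12\min(1,\sqrt{D/k})$ and $\omega\in\{-1,1\}^J$. Project $\hat f(w)$ onto the interval spanned by the possible values of $f(w)$. This does not increase the integral in (16). It also makes that integral at most $C\epsilon$, since $\Lambda$ varies with $\omega$ by a factor $1+O(\epsilon)$.

Flipping one good coordinate $j$ changes the pair $(f(a_j),f(-a_j))$ by at least $\epsilon/C$, by (17). The divergence between the two sample distributions is at most $Ck\epsilon^2/J\le C$. Apply the overlap bound to each such pair, sum over the good $j$, and average over $\omega$, as in Assouad's lemma. The mean of the integral is then at least $\epsilon/C$. Being bounded by $C\epsilon$, the integral exceeds $\epsilon/C$ with probability at least $1/C$, for a larger $C$.

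For the term $\ell_n$, let $\sigma$ be uniform on $\Theta$. Put $l=\log(8k/(np))$ and $\alpha'=\alpha+\min(k^{-1/2},1/l)$. The samples from $P_{\sigma,\alpha}$ and $P_{\sigma,\alpha'}$ have bounded divergence. Their regions are the exteriors of balls of radii $e^{l/\alpha}$ and $e^{l/\alpha'}$.

The annulus between these balls has $P_{\sigma,\alpha}$-measure at least $pl(\alpha'-\alpha)/\alpha'$, and the two laws have a bounded density ratio on it. So the two losses of any set add up to at least $\min(1,l/\sqrt k)/C$. Since $l\ge\sqrt k\,\ell_n$, the overlap bound completes the proof of (a).

*Part (b).* Take $\epsilon=\frac13\min(1,\sqrt{(D\log d)/k})$. Compare $\omega=0$ with the unit vectors $\omega=e_j$ for good $j$. Let $\pm r_\pm a_j$ be points of $\widehat{\mathcal C}_n$. If $L_{\mathcal C}\le1$, Lemma 1 gives
$$\Big|\alpha\log\frac{r_+}{r_-}-\log\frac{h(a_j)}{h(-a_j)}\Big|\le2L_{\mathcal C}.$$
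By (17), there is a $C$ such that $L_{\mathcal C}<\epsilon/C$ cannot hold for both $\omega=0$ and $\omega=e_j$.

Under $\omega=0$, the sample likelihood ratios $F_j$ satisfy $\mathbb EF_iF_j=1$ for $i\ne j$, and $\mathbb EF_j^2\le\exp(8k\epsilon^2/J)\le d\le J$. Their average over the good $j$ thus has second moment at most $3$.

Suppose that the loss for $\omega=0$ reaches $\epsilon/C$ with probability below $1/12$. By the Cauchy–Schwarz inequality, that event has probability at most $1/2$ under some $e_j$. On its complement, the loss for $e_j$ is at least $\epsilon/C$. This proves (b).

*Part (c).* Fix $L>2/\eta$, and let $d_0=2L+1$ and $d=md_0=d_1+d_2$. Let $\Sigma_1,\Sigma_2$ be covariance matrices on $\mathbb R^d$ with orthogonal ranges, whose nonzero eigenvalues are those of $\mathcal S_1,\mathcal S_2$. Draw a label $\iota$ uniformly from $\{1,2\}$, and then draw $G\sim\mathcal N(0,\Sigma_\iota)$. For an orthogonal matrix $O$, let $\sigma_O$ be the law of $OG/\|G\|$.

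Given $\iota=i$, the ratio $(\operatorname{tr}\Sigma_i/\|G\|^2)^{\alpha/2}$ tends to $1$ in $L^2$. Let $\mu_\alpha$ be the mean of $\xi_+^\alpha$ for a standard normal $\xi$. The Cauchy–Schwarz inequality gives, for $O=I$ and uniformly in $u$,
$$\Lambda(u)=(1+o(1))\frac{\mu_\alpha}2\sum_{i=1}^2\Big(\frac{u^T\Sigma_iu}{\operatorname{tr}\Sigma_i}\Big)^{\alpha/2}.$$
Hence $\delta\ge d^{-\alpha/2}/C$. With $\Sigma_\iota^+$ denoting the pseudoinverse, it also follows that
$$N(G/\|G\|)^\alpha=(1+o(1))\frac2{\mu_\alpha}\Big(G^T\Sigma_\iota^+G\,\frac{\operatorname{tr}\Sigma_\iota}{\|G\|^2}\Big)^{\alpha/2}=(1+o_{\mathbb P}(1))\frac{2d_\iota^{\alpha/2}}{\mu_\alpha}.$$
As $N^\alpha\le1/\delta$ on $\Theta$, bounded convergence shows that $\delta V\ge1/C$ and
$$\mathbb E\big|f(OG/\|G\|)-f_\iota\big|\to0,\qquad f_i=\frac{2d_i^{\alpha/2}}{d_1^{\alpha/2}+d_2^{\alpha/2}}.\tag{18}$$
This holds uniformly in $O$, and $f_1<f_2$ are constants.

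Now let $O$ be Haar distributed. Given $O$, draw the sample from $P_{\sigma_O,\alpha}$, and independently a direction $W_0\sim\sigma_O$ with label $\iota_0$. We claim that the laws of $(X_1,\dots,X_n,W_0)$ given $\iota_0=1$ and given $\iota_0=2$ are at total variation distance $o(1)$.

Condition on which observations lie outside the unit ball, and on which of these share the label of $W_0$. This information is independent of $\iota_0$. With probability tending to one there are at most $16k$ such observations. By Haar invariance, the law of the corresponding rotated normal vectors, including the one for $W_0$, is determined by the law of their Gram matrix. This matrix is block diagonal with two independent blocks, and changing $\iota_0$ exchanges their spectra. Lemma 2 bounds the distance by $Cm(k/m)^{L/2}\le Cd^{1-\eta L/2}\to0$. The claim follows.

Project $\hat f$ onto $[f_1,f_2]$. By the claim,
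$$\mathbb E|\hat f(W_0)-f_{\iota_0}|\ge(f_2-f_1)/2-o(1).$$
The conditional mean of $|\hat f(W_0)-f_{\iota_0}|$, given $O$ and the sample, is at most $f_2-f_1$. It therefore exceeds $(f_2-f_1)/4$ with probability at least $1/3-o(1)$. By (16) and (18), it is at most $L_{\mathcal Q}+o(1)$. Hence, for large $n$ and some $O$, we have $L_{\mathcal Q}\ge(f_2-f_1)/5$ with probability at least $1/4$. □
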